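\documentclass[a4paper,10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage[authoryear, round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ns}{\mathsf{s}}
\newcommand{\nt}{\mathsf{t}}

\begin{document}

\title{Universal approximation by context-specific independence models with one interaction parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stratified graphical models extend graphical log-linear models by letting two variables be independent in selected contexts only. The class grows when the strata are not required to be decomposable, but the size of the gain has not been determined. Here we show that the class becomes a universal approximator as soon as one interaction parameter is allowed. Every distribution of $d$ binary variables lies within Kullback-Leibler divergence $O(1/d)$ of a stratified graphical model with at most $d+1$ free parameters, whereas decomposable models need $2^{d-1}$ parameters to bring the worst-case error below $\log 2$. The rate $1/d$ is optimal, even if any fixed fraction below one half of all the log-linear parameters may be left free. For fractions between one half and one, the rate is $d^{-4/3}$ up to a logarithmic factor. We also obtain sharp thresholds for model selection. For uniformly distributed data, the Bayesian information criterion selects a false model until the logarithm of the sample size reaches about $2^d$. A prior which charges a factor $b$ for each parameter of the underlying graph removes this doubly exponential requirement if $b>\sqrt{e}$, but not if $b<\sqrt{e}$.
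\end{abstract}

\section{Introduction}
A graphical log-linear model describes a contingency table through statements of conditional independence, each of which holds for all values of the conditioning variables \citep{Whittaker90, Lauritzen96}. Context-specific independence, which need only hold for some of these values, gives a finer description \citep{Boutilier96}. For undirected graphs it has been formalized in split models \citep{Hojsgaard03}, labeled graphical models \citep{Corander03}, stratified graphical models (SGMs) \citep{Nyman14} and contextual Markov networks \citep{Pensar17}.

\citet{Nyman14} worked with decomposable SGMs, whose marginal likelihood has a closed form. \citet{Nyman16} removed the decomposability condition and scored the resulting models with the Bayesian information criterion (BIC). They showed by examples that the larger class is more expressive, that it contains non-hierarchical log-linear models, and that its optimal members tend to have dense graphs. Dense optima, in some cases with poor predictive performance, have been reported repeatedly for context-specific models, and several priors have been designed against them \citep{Nyman14, Pensar15, Pensar17}. This leaves two questions. How expressive are SGMs with a given number of parameters, and how strong must a prior be to control them?

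The usual measure of expressiveness is the largest Kullback-Leibler (KL) divergence of a distribution from the model. For $d$ independent binary variables it equals $(d-1)\log 2$ \citep{Ay06}. For any single exponential family of dimension $k$ it is at least $\log(2^d/(k+1))$ \citep{Rauh13}, and the bounds collected by \citet{Montufar13} for models with hidden variables also require exponentially many parameters. In structure learning the model is chosen after the distribution is given, so the relevant object is the union of all models of a given dimension. To our knowledge, its approximation error has not been studied for SGMs.

We determine this error, which is denoted by $\Err_d(k)$ for models with at most $k$ free parameters. For fixed $\epsilon>0$ and $d\to\infty$,
\[
\Err_d(k)=
\begin{cases}
(d-1)\log 2, & k=d,\\
\Theta(d^{-1}), & d+1\le k\le(\tfrac12-\epsilon)2^d,\\
d^{-4/3+o(1)}, & (\tfrac12+\epsilon)2^d\le k\le(1-\epsilon)2^d.
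\end{cases}
\]
The first line is the known value for complete independence, and the second is our main result. One interaction parameter suffices to approximate every distribution, with no assumption of positivity or regularity, and almost $2^{d-1}$ further parameters improve the worst case only by a constant factor. Thus every large binary table is close to one that satisfies $2^d-d-2$ linearly independent context-specific independencies. As a consequence, BIC without a structure prior essentially reproduces the observed table. For uniformly distributed data we find the exact threshold at which sample size and prior together prevent a false selection. The construction also shows that every binary log-linear model which retains the main effects, hierarchical or not, occurs within one context of an SGM.

Section 2 describes SGMs in terms of the squares of a cube and defines the approximation error. In Section 3 we construct SGMs with a single interaction parameter. The approximation theorem and its optimality are the subject of Section 4, and Section 5 treats model selection. The last section discusses the scope of the results.

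\section{Stratified graphical models}
Let $\Delta=\{1,\ldots,d\}$, $d\ge3$, index a set of binary variables with outcome space $\X=\{0,1\}^{\Delta}$, and put $K=2^d$. The elements of $\X$ are called \textit{cells}. Two cells are \textit{neighbors} if they differ in one coordinate, and distance and connectedness in $\X$ refer to this relation. Logarithms are natural, and implied constants are absolute unless they carry a subscript.

A \textit{square} $(x,y,z,w)$ consists of a cell $x$, the cells $y$ and $z$ obtained by changing two different coordinates $i$ and $j$ of $x$, one at a time, and the cell $w$ obtained by changing both. A function $g$ is \textit{flat} on the square if
\begin{equation}
\label{eq:flat}
g(x)=g(y)+g(z)-g(w).
\end{equation}
The corresponding contrasts are the elementary imsets of \citet{Studeny05}, here applied to cells in place of sets of variables. For a positive distribution $Q$, the function $\log Q$ is flat on the square exactly when
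\[
X_i\perp X_j\mid X_{\Delta\setminus\{i,j\}}=x_{\Delta\setminus\{i,j\}}.
\]

\begin{definition}
Stratified graphical model. For a set $L$ of squares, let $V(L)$ be the space of real functions on $\X$ that are flat on every square in $L$. The SGM $\M(L)$ is the set of positive distributions $Q$ with $\log Q\in V(L)$. Its number of free parameters is $\dim\M(L)=\dim V(L)-1$.
\end{definition}

These are the same families of distributions as those in \citet{Nyman16}. There, a stratified graph (SG) is a chordal graph $G$ in which each edge may carry a stratum, that is, a set of outcomes of the common neighbors of its end nodes under which the two variables are independent. A missing edge $\{i,j\}$ imposes \eqref{eq:flat} on all squares in the directions $i$ and $j$. An element of a stratum imposes it on those squares that agree with the given outcome \citep[proof of Theorem 1]{Nyman16}. Conversely, every set of squares is a collection of strata for the complete graph.

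The functions that are flat on all squares are the \textit{additive} functions $a_0+\sum_i a_ix_i$. Every SGM therefore contains the model of complete independence, which is the only SGM with $d$ free parameters. Any further parameters will be called interaction parameters.

\begin{definition}
Approximation error. Let $D(P\|Q)=\sum_xP(x)\log(P(x)/Q(x))$ and $D(P\|\M)=\inf_{Q\in\M}D(P\|Q)$. For $k\ge d$, define
\[
\Err_d(k)=\sup_P\ \min_{L:\,\dim\M(L)\le k}D(P\|\M(L)),
\]
where $P$ ranges over all distributions on $\X$, including those with zeros.
\end{definition}

If $P$ is the observed distribution of a dataset, $D(P\|\M)$ is the loss in maximized log-likelihood per observation relative to the saturated model.

As an example, take the \textit{parity distribution} $P$, which is uniform on the cells with an even number of ones. If $G$ is not complete, then for every $Q$ in the model $\log Q$ lacks the interaction of order $d$. It has the same mean under $P$ as under the uniform distribution, and hence $D(P\|Q)\ge\log2$. If $G$ is complete and the SG is decomposable in the sense of \citet{Nyman14}, all stratified edges share a node $i$. Then $V(L)$ contains $x_i$ and every function of the other $d-1$ variables. A decomposable SGM thus needs at least $2^{d-1}$ free parameters to bring the divergence from $P$ below $\log 2$.

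\section{SGMs with a single interaction parameter}
We will construct a log-probability function one cell at a time and read off the strata afterwards. The following property keeps track of the number of parameters.

\begin{definition}
Rigid function. A function $g$ on a set $\Z\subseteq\X$ is rigid if every function on $\Z$ that is flat on all those squares in $\Z$ on which $g$ is flat has the form $a+\theta g$, with $a$ additive and $\theta$ real.
\end{definition}

If $g$ is rigid on $\X$, the distribution proportional to $e^g$ belongs to an SGM with at most $d+1$ free parameters, namely the one given by the flat squares of $g$. For instance, $g=x_1x_2x_3$ is rigid when $d=3$. Its SG has the context $0$ on all three edges and is not decomposable.

Rigidity is unaffected by adding a constant or multiplying by a non-zero constant. It is also preserved by the following \textit{extension rule}. If $g$ is defined at three cells $y,z,w$ of a square but not at $x$, define $g(x)$ by \eqref{eq:flat}. Indeed, a function that equals $a+\theta g$ at $y,z,w$ and is flat on the square equals $a+\theta g$ at $x$. When several squares are available for a cell, we may choose among them without adding a parameter. The next lemma uses these choices to write down an arbitrary integer function digit by digit. Binary expansions are used in a similar spirit in the universality theorem of \citet{DeLoera06} for three-way tables.

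For $C\subset\Delta$ we write a cell as $(u,c)$, where $u\in\U=\{0,1\}^{\Delta\setminus C}$ and $c\in\{0,1\}^C$. We identify $c$ with a subset of $C$ and call $\U\times\{c\}$ the \textit{slice} $c$.

\begin{lemma}
\label{le:write}
Let $r\ge1$ and $|C|=r+6$. There is a set $H\subset\{0,1\}^C$ of size $9r+6$ with the following property. Let $Y\subseteq\U$ be connected, and let $h:\U\to\{0,\ldots,2^r-1\}$ vanish at some $u_0\in Y$. Then there is a rigid function $g$ on $(\U\times H)\cup(Y\times\{0,1\}^C)$ such that
\[
g(u,c)=h(u)\quad(u\in Y,\ c\notin H),\qquad -1\le g(u,c)\le h(u)+1\quad(u\in\U,\ c\in H).
\]
\end{lemma}
\begin{proof}
Name the elements of $C$ as $0,1,\ldots,r,\ns,\ns',\nt,\nt',*$. We start on the set
\[
(\{u_0\}\times\{0,1\}^C)\cup(\U\times\{\varnothing\}),
\]
with $g=1$ at $(u_0,\{\ns\})$ and $g=0$ elsewhere. To see that this is rigid, take a function that is flat on all squares of this set avoiding $(u_0,\{\ns\})$. Subtract an additive function of $c$ so that it vanishes at $(u_0,c)$ for $|c|\ge|C|-1$. By descending induction on $|c|$, it vanishes at $(u_0,c)$ for all $c\ne\{\ns\}$; for $c=\varnothing$ use the directions $\nt$ and $\nt'$. On the slice $\varnothing$ it is an additive function of $u$ that vanishes at $u_0$. Subtracting this function as well leaves a multiple of $g$.

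Values can be \textit{copied} between neighboring slices $c$ and $c'$. Suppose that $g$ is defined on $Y'\times\{c\}$, where $Y'$ is connected and contains $u_0$, and that in the slice $c'$ it is defined only at $u_0$. The extension rule, applied along a spanning tree of $Y'$, gives
\[
g(u,c')=g(u,c)-g(u_0,c)+g(u_0,c'),\qquad u\in Y'.
\]
Copying with $Y'=\U$, starting from the slice $\varnothing$, we obtain the constant $1$ on the slice $\{\ns\}$, and the constant $0$ on the slices $\{\ns'\}$, $\{0\}$, $\{0,\nt\}$, $\{0,\nt,\nt'\}$, $\{j,\ns\}$ and $\{j,\ns'\}$, $1\le j\le r$.

Let $\beta_1(u),\ldots,\beta_r(u)$ be the binary digits of $h(u)$, so that $h_0=0$ and $h_j=2h_{j-1}+\beta_j$ lead to $h_r=h$. Suppose that the slice $\{j-1,\nt,\nt'\}$ carries $h_{j-1}$, as it does for $j=1$. For fixed $u\ne u_0$, the square
\[
(\{j\},\{j,\ns\},\varnothing,\{\ns\})
\]
offers the value $-1$ at $(u,\{j\})$, and the same square with $\ns'$ in place of $\ns$ offers the value $0$. We choose between them so that $g(u,\{j\})=-\beta_j(u)$. Next, copy $h_{j-1}$ along
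\[
\{j-1,\nt,\nt'\}\to\{j-1,j,\nt,\nt'\}\to\{j-1,j,\nt\}\to\{j,\nt\},
\]
and from the second of these slices through $\{j-1,j,\nt'\}$ to $\{j,\nt'\}$. The extension rule now gives
\[
g(u,\{j,\nt,\nt'\})=g(u,\{j,\nt\})+g(u,\{j,\nt'\})-g(u,\{j\})=h_j(u).
\]
At $u_0$ all these identities hold from the start, since $h(u_0)=0$.

Let $H$ consist of the slices filled so far. They are distinct, and there are six of them together with nine for each $j$. Their values obey the stated bounds. No member of $H$ contains $*$, so the complement of $H$ is connected and contains a neighbor of $\{r,\nt,\nt'\}$. Copying with $Y'=Y$ carries $h$ to all the remaining slices.
\end{proof}

\citet{Nyman16} asked which further non-hierarchical restrictions can be interpreted in the manner of SGMs. If conditioning on additional variables is allowed, the construction applies to every choice of interaction terms.

\begin{theorem}
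\label{th:exact}
Consider a binary log-linear model with all main effects and an arbitrary set of $r$ interaction terms. There is an SGM with $2r+5$ additional binary variables and exactly $r$ interaction parameters whose conditional distributions, given one fixed outcome of the additional variables, form exactly this model.
\end{theorem}
\begin{proof}
Let the terms be $\beta_j(u)=\prod_{i\in A_j}u_i$, $1\le j\le r$, and take $Y=\U$ and $u_0=0$. In the preceding proof, replace $\ns$ by $r$ variables $\ns_1,\ldots,\ns_r$, start from arbitrary values $\theta_j$ at the cells $(u_0,\{\ns_j\})$, and use $\ns_j$ in step $j$. Let $L$ consist of the squares of the starting set that avoid these $r$ cells, together with the squares used for extension. This set does not depend on $\theta$, and the same argument shows that $V(L)$ is the direct sum of the additive functions and the $r$-dimensional space of constructed functions. On a slice outside $H$, the constructed function is $\sum_j2^{r-j}\theta_j\beta_j(u)$.
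\end{proof}

\section{Universal approximation by SGMs}
We now approximate a given distribution without adding variables. Lemma \ref{le:write} does not do this directly, since its output is the same on all slices outside $H$. We use it to fill a sparse set of cells with random values, which then offer a rich choice of squares to the other cells.

It is convenient to work with tables that are not normalized. For $a\ge0$ and $b>0$, let $\psi(a,b)=a\log(a/b)-a+b\ge0$, and put $\Psi(P,q)=\sum_x\psi(P(x),q(x))$. We will use
\begin{align}
\psi(a,ae^{\tau})&=a(e^{\tau}-1-\tau)\le a\tau^2e^{|\tau|},\label{eq:quad}\\
\psi(a,b)&\le2\psi(a',b)+2(a'-a),\qquad 0\le a\le a'.\label{eq:raise}
\end{align}
To obtain \eqref{eq:raise}, write $a=\theta a'$. Convexity gives $\psi(a,b)\le\theta\psi(a',b)+(1-\theta)b$, and $\log t\le t/2$ gives $b\le2\psi(a',b)+2a'$.

Put $\ell=3\log d$. A positive distribution is called \textit{smooth} if its logarithm differs by at most $\ell$ between neighbors.

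\begin{lemma}
\label{le:smooth}
For every distribution $P$ there is a smooth distribution $\tilde P$ such that every positive table $q$, with normalization $Q$, satisfies $D(P\|Q)\le4\Psi(\tilde P,q)+4d^{-2}$.
\end{lemma}
\begin{proof}
Draw a cell from $P$ and change each coordinate independently with probability $d^{-3}$. The resulting distribution $\tilde P$ is smooth, and $\tilde P\ge\theta P$ with $\theta=1-d^{-2}$. By \eqref{eq:raise},
\[
\theta D(P\|Q)\le\theta D(P\|Q)+\psi\Big(\theta,\sum_xq(x)\Big)=\Psi(\theta P,q)\le2\Psi(\tilde P,q)+2d^{-2}.\qedhere
\]
\end{proof}

From now on $d$ is large. We divide the cells into four classes by means of the syndromes of \citet{Hamming50}. Let $r=\lceil3\log_2d\rceil$, and take $C$ and $H$ as in Lemma \ref{le:write}. Let $N$ be the power of two with $d/16<N\le d/8$, and choose disjoint blocks $B_1,\ldots,B_4\subset\Delta\setminus C$ of size $N$. Label the coordinates of each block by the elements of a vector space of size $N$ over $\mathbb F_2$. Let $\sigma_i(u)$ be the sum of the labels of those coordinates in $B_i$ at which $u$ equals one. By changing one coordinate in $B_i$ we can give $\sigma_i$ any prescribed value.

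Fix a set $R$ of $m=\lceil N^{2/5}\rceil$ labels. Let $\nu(u)$ be the number of $i\in\{1,2\}$ with $\sigma_i(u)\in R$, and let $\nu'(u)$ be the corresponding number for $i\in\{3,4\}$. If $x=(u,c)$ has $\nu(u)=0$, it lies in $m^2$ squares
\begin{equation}
\label{eq:menu}
(x,y_\alpha,z_\beta,w_{\alpha\beta}),\qquad\alpha,\beta\in R,
\end{equation}
where $y_\alpha$ is obtained by changing $\sigma_1$ to $\alpha$, and $z_\beta$ by changing $\sigma_2$ to $\beta$. The cells $y_\alpha$ and $z_\beta$ have $\nu=1$, the cells $w_{\alpha\beta}$ are distinct and have $\nu=2$, and $\nu'$ and $c$ are unchanged. The same applies to $B_3$ and $B_4$ when $\nu'(u)=0$.

Let $\X_0=\U\times H$. Among the other cells, let $\X_1$, $\X_2$ and $\X_3$ consist of those for which both, exactly one and neither of $\nu$ and $\nu'$ are positive. Let $W\subset\X_2$ consist of the cells with $(\nu,\nu')=(2,0)$. The proportion of cells in $\X_0$ is $O(d^{-3}\log d)$, and the proportion in $\X_1\cup W$ is $O(m^2/d^2)=O(d^{-6/5})$.

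The set $\{\nu>0\}$ is a union of subcubes of two kinds, obtained by fixing the coordinates in $B_1$ or those in $B_2$. Subcubes of different kinds intersect, so the set is connected. The same holds for $\{\nu'>0\}$. As the two conditions involve disjoint coordinates, $Y=\{u:\nu(u)\nu'(u)>0\}$ is a product of connected sets and is connected. Every $u\in\U$ is within distance two of $Y$.

\begin{lemma}
\label{le:program}
Let $P$ be smooth, let $f=\log P$ and $\delta=d^{-1/2}$, and let $F:\X_2\to\mathbb R$ satisfy $|F-f|\le6\ell$. If $d$ exceeds an absolute constant, there is a rigid function $g$ on $\X_0\cup\X_1\cup\X_2$ such that
\[
0\le f-g\le O(d\log d)\ \text{ on }\X_0,\qquad 0\le f-g\le O(\log^2d)\ \text{ on }\X_1,\qquad|g-F|\le\delta\ \text{ on }\X_2.
\]
\end{lemma}
\begin{proof}
Round $\min_cf(u,c)$ and $F(x)$ down to multiples $f_0(u)$ and $F_0(x)$ of $\delta$. Let $\Lambda=O(\log^2d)$ be the least multiple of $\delta$ that is at least $(|C|+9)\ell$. Independently for each $u\in Y$, choose $\zeta(u)$ uniformly among the multiples of $\delta$ in
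\[
[\Lambda,\,(2\nu(u)\nu'(u)-1)\Lambda],
\]
and put $g_0=f_0-\zeta$ on $Y$. Functions of $u$ are also regarded as functions of $(u,c)$.

Consider $x\in\X_2$, say with $\nu=0$ and $\nu'=j\in\{1,2\}$; the other case is symmetric. Call a square in \eqref{eq:menu} successful if $g_0(y_\alpha)+g_0(z_\beta)-g_0(w_{\alpha\beta})=F_0(x)$, that is, if
\[
\zeta(w_{\alpha\beta})=\zeta(y_\alpha)+\zeta(z_\beta)+\big[F_0(x)-f_0(y_\alpha)-f_0(z_\beta)+f_0(w_{\alpha\beta})\big].
\]
By smoothness, the bracket has absolute value at most $6\ell+|C|\ell+2\ell+4\delta\le\Lambda$. The right hand side is therefore a multiple of $\delta$ in $[\Lambda,(4j-1)\Lambda]$, which is the range of $\zeta(w_{\alpha\beta})$. Given all $\zeta(y_\alpha)$ and $\zeta(z_\beta)$, the $m^2$ squares succeed independently, each with probability at least $\delta/(7\Lambda)$. Hence $x$ has no successful square with probability at most
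\[
p=\exp(-m^2\delta/(7\Lambda))=\exp(-\Omega(d^{3/10}/\log^2d)).
\]
This event involves $\zeta$ only within distance two of the $u$-part of $x$. It is thus independent of the joint behavior of all but at most $s=d^42^{|C|}=O(d^7)$ of the other such events. The Lov\'asz local lemma \citep[Corollary 5.1.2]{Alon16} states that in this situation all the events can be avoided if $ep(s+1)\le1$, which holds for large $d$. Fix $\zeta$ so that every cell of $\X_2$ has a successful square.

Let $u_0$ minimize $g_0$ on $Y$. Put $h=(g_0-g_0(u_0))/\delta$ on $Y$ and $h=0$ elsewhere. This is an integer function with $0\le h\le(d\ell+7\Lambda)/\delta<2^r$. Apply Lemma \ref{le:write}, multiply the result by $\delta$ and add $g_0(u_0)$. We obtain a rigid function $g$ on $\X_0\cup\X_1$ which equals $g_0$ on $\X_1$, where $0\le f-g\le|C|\ell+\delta+7\Lambda$.

For $(u,c)\in\X_0$, choose $u'\in Y$ within distance two of $u$, with $u'=u$ if $u\in Y$. The bounds in Lemma \ref{le:write} give
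\[
\min f-7\Lambda-2\delta\le g(u,c)\le g_0(u')+\delta\le f(u',c)-\Lambda+\delta\le f(u,c).
\]
As $\max f-\min f\le d\ell$, this proves the claim on $\X_0$. Finally, extension through the successful squares gives $g=F_0$ on $\X_2$.
\end{proof}

It remains to fill $\X_3$, which contains almost all cells. We prescribe the true probabilities at the cells $y_\alpha$ and $z_\beta$, and random values at the cells $w_{\alpha\beta}$. The difficulty is that a cell $x$ with much smaller probability than its neighbors requires a large value at $w_{\alpha\beta}$, and large values add mass to the table. The distribution \eqref{eq:density} below balances this mass against the accuracy at $x$.

\begin{theorem}
\label{th:main}
There is an absolute constant $\kappa$ such that, for every $d\ge3$ and every distribution $P$ on $\{0,1\}^d$, some SGM with at most $d+1$ free parameters contains a distribution $Q$ with
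\[
D(P\|Q)\le\kappa/d.
\]
\end{theorem}
\begin{proof}
The uniform distribution gives divergence at most $d\log2$, so we may assume that $d$ is large. By Lemma \ref{le:smooth}, it suffices to find, for smooth $P=e^f$, a rigid function $g$ on $\X$ such that $q=e^g$ satisfies $\Psi(P,q)=O(1/d)$.

Let $S(w)$ be the total probability of the neighbors of $w$, so that $\sum_wS(w)=d$. Interchanging the two values of a variable maps SGMs to SGMs of the same dimension. If this is done at random for each variable, the expected share of the total of $P$, or of $S$, in a fixed set equals the proportion of cells in that set. By Markov's inequality we may therefore assume that
\begin{equation}
\label{eq:masses}
P(\X_0)=O(d^{-3}\log d),\qquad P(\X_1\cup W)=O(d^{-6/5}),\qquad\sum_{w\in W}S(w)=O(m^2/d).
\end{equation}

Let $\xi(w)$, $w\in W$, be independent random variables with density
\begin{equation}
\label{eq:density}
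m^{-2}\min(e^{t/2},\sqrt d),\qquad0\le t<16\log d,
\end{equation}
and with the remaining probability placed at $16\log d$. This is possible because the integral of \eqref{eq:density} is $O(d^{-3/10}\log d)$. We have $\E e^{-\xi(w)}\le3m^{-2}$. Define
\[
F(w)=\log S(w)-\xi(w)\ \text{ for }w\in W,\qquad F=f\ \text{ on }\X_2\setminus W.
\]
Smoothness gives $d^{-2}P(w)\le S(w)\le d^4P(w)$, so $|F-f|\le6\ell$. For each outcome of $\xi$, let $g$ be given by Lemma \ref{le:program}. All the upper bounds below are functions of $\xi$ alone, and expectations refer to these bounds.

Since $\psi(a,b)\le a\log(a/b)$ for $b\le a$, the classes $\X_0$ and $\X_1$ contribute $O(d^{-2}\log^2d)$ and $O(d^{-6/5}\log^2d)$ to $\Psi(P,q)$. By \eqref{eq:quad}, the set $\X_2\setminus W$ contributes $O(\delta^2)=O(1/d)$. For $w\in W$,
\[
\psi(P(w),q(w))\le7\ell P(w)+2S(w)e^{-\xi(w)},
\]
so the expected contribution of $W$ is $O(1/d)$ by \eqref{eq:masses}.

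Now let $x\in\X_3$. For the squares \eqref{eq:menu}, put
\[
\rho_{\alpha\beta}(x)=\frac{P(y_\alpha)P(z_\beta)}{S(w_{\alpha\beta})},\qquad\rho(x)=m^{-2}\sum_{\alpha,\beta\in R}\rho_{\alpha\beta}(x).
\]
Extension through the square $(\alpha,\beta)$ gives
\begin{equation}
\label{eq:candidate}
q(x)=\rho_{\alpha\beta}(x)\exp(\xi(w_{\alpha\beta})+\tau),\qquad|\tau|\le3\delta.
\end{equation}
The cell $w_{\alpha\beta}\in W$ and its two neighbors $y_\alpha$ and $z_\beta$ determine $x$, $\alpha$ and $\beta$. Consequently,
\begin{equation}
\label{eq:rho}
\sum_{x\in\X_3}\rho(x)\le m^{-2}\sum_{w\in W}\frac{S(w)^2}{S(w)}=O(1/d).
\end{equation}
We can thus afford to aim at a value somewhat above $P(x)$. Fix $x$ and put
\[
v=P(x)+1200\rho(x),\qquad\lambda=\tfrac12\min\Big(\sqrt{v/(2\rho(x))},\sqrt d\Big)\ge12.
\]
Every neighbor of $w_{\alpha\beta}$ is within distance two of $y_\alpha$, so $d^{-7}\le P(y_\alpha)/S(w_{\alpha\beta})\le1$. For large $d$ it follows that
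\begin{equation}
\label{eq:range}
d^{-10}P(x)\le\rho_{\alpha\beta}(x)\le d^3P(x),\qquad v\le d^4P(x).
\end{equation}

Let $T$ be the least non-negative value among the numbers $\xi(w_{\alpha\beta})-\log(v/\rho_{\alpha\beta}(x))$, with $T=\infty$ if there is none. At least half of the $m^2$ pairs satisfy $\rho_{\alpha\beta}(x)\le2\rho(x)$. For such a pair,
\[
\log(v/(2\rho(x)))\le\log(v/\rho_{\alpha\beta}(x))\le14\log d,
\]
and so the density \eqref{eq:density} is at least $2\lambda/m^2$ on the interval of length $2\log d$ starting at $\log(v/\rho_{\alpha\beta}(x))$. By independence,
\begin{equation}
\label{eq:tail}
\Pr(T>t)\le e^{-\lambda t},\qquad0\le t\le2\log d.
\end{equation}

If $T>2\log d$, extend $g$ to $x$ through any of the squares \eqref{eq:menu}. By \eqref{eq:candidate} and \eqref{eq:range}, we then have $\psi(P(x),q(x))\le d^{20}P(x)$, and this case has probability at most $d^{-24}$. Otherwise use a square that attains $T$, which gives $q(x)=ve^{T+\tau}$. By \eqref{eq:raise} and \eqref{eq:quad},
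\[
\psi(P(x),q(x))\le2v(T+3\delta)^2e^{T+3\delta}+2400\rho(x).
\]
The right hand side increases with $T$. By \eqref{eq:tail}, $\min(T,2\log d)$ is stochastically smaller than an exponential variable with rate $\lambda\ge12$. The expected contribution of $x$ is therefore at most
\[
O\big(v\lambda^{-2}+v\delta^2+\rho(x)\big)+d^{-4}P(x)=O\big(\rho(x)+P(x)/d\big),
\]
where we used $v\lambda^{-2}\le8\rho(x)+4v/d$. By \eqref{eq:rho}, the sum over $\X_3$ is $O(1/d)$.

For every outcome of $\xi$ we have constructed a rigid function on $\X$, and the upper bound on $\Psi(P,q)$ has expectation $O(1/d)$. Some outcome does at least as well as the expectation.
\end{proof}

\subsection{Optimality of the rate}
The parity distribution shows that the order $1/d$ cannot be improved, even with exponentially many parameters.

\begin{theorem}
\label{th:lower}
For all $d\ge3$ and $k\ge d$,
\[
\Err_d(k)\ge\frac1{8d}\Big(1-\frac{k+1}{2^{d-1}}\Big).
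\]
\end{theorem}
\begin{proof}
Let $P$ be the parity distribution, let $Q\in\M(L)$ with $\dim\M(L)\le k$, and put $q=KQ/2$ and $J=KD(P\|Q)/2$. Then
\[
J=\sum_{x\text{ even}}\psi(1,q(x))+\sum_{x\text{ odd}}q(x).
\]
We count the $K/2$ odd cells in three groups. If a cell lies in no square of $L$, its indicator function belongs to $V(L)$, so there are at most $k+1$ such cells. An even cell with $q<1/2$ contributes more than $1/6$ to $J$, so at most $6dJ$ odd cells have such a neighbor. Each remaining odd cell $x$ lies in a square of $L$ for which $q(x)q(w)=q(y)q(z)\ge1/4$, and therefore
\[
d\,q(x)+q(w)/d\ge1.
\]
Here $w$ is odd and serves at most $\binom d2$ cells $x$. Summation shows that the third group has at most $3dJ/2$ members. Hence $K/2\le k+1+8dJ$.
\end{proof}

The bound becomes void when half of all the parameters are free. This reflects a change in the true rate.

\begin{theorem}
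\label{th:half}
Fix $0<\epsilon<1/4$. There are positive constants $\kappa_1$ and $\kappa_2$, depending only on $\epsilon$, such that for large $d$ and $(\frac12+\epsilon)2^d\le k\le(1-\epsilon)2^d$,
\[
\kappa_1d^{-4/3}\le\Err_d(k)\le\kappa_2(\log d)^{4/3}d^{-4/3}.
\]
\end{theorem}
\noindent The upper bound is proved in Appendix A and the lower bound in Appendix B.

\section{Bayesian learning of SGMs}
Consider $n$ observations with cell counts $n_x$ and observed distribution $\hat P$. For an SG with chordal underlying graph $G$ and model $\M$, define the score
\begin{equation}
\label{eq:score}
\Gamma(\M)-\frac{\dim\M}2\log n-|\Theta_G|\log b,\qquad\Gamma(\M)=\sup_{Q\in\M}\sum_xn_x\log(KQ(x)).
\end{equation}
Here $\Gamma(\M)$ is the gain in log-likelihood over the uniform distribution, $b\ge1$ is a constant, and $|\Theta_G|$ is the number of free parameters of the graphical model of $G$, which equals the number of non-empty cliques of $G$. The choice $b=1$ gives the criterion of \citet{Schwarz78}. The choice $b=2$ gives the score of \citet{Nyman16}, who use a prior proportional to $2^{-|\Theta_G|}$.

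\begin{corollary}
\label{co:memorize}
For any dataset, let $\M$ maximize \eqref{eq:score}, either among all SGs with $b=1$, or among the SGs on the complete graph with any $b$. Then
\[
D(\hat P\|\M)\le\frac\kappa d+\frac{\log n}{2n}.
\]
\end{corollary}
\begin{proof}
The sum $\Gamma(\M)+nD(\hat P\|\M)$ does not depend on $\M$, and the prior term is the same for all competitors. Compare $\M$, which has at least $d$ parameters, with the model given by Theorem \ref{th:main} for $\hat P$.
\end{proof}

Since $D(\hat P\|Q)\ge-\log Q(\{x:n_x>0\})$, the fitted distribution puts probability $1-o(1)$ on the cells already observed whenever $d$ and $n$ both grow. This happens even if those cells have negligible probability under the true distribution.

For fixed $d$, BIC is consistent \citep{Haughton88}. It is also well known that a penalty must account for the number of models of each dimension when that number is large \citep{Birge07, Chen08}. To find the exact threshold for SGMs we need a least squares version of the construction. Below, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^{\X}$.

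\begin{lemma}
\label{le:bounded}
For large $d$ and every $\varphi:\X\to[-1,1]$, there is a rigid function $g$ on $\X$ with $|g|\le2$ and $\|g-\varphi\|^2=O(d^{-3/5}K)$.
\end{lemma}
\begin{proof}
Use the notation of Section 4, and let $\gamma$ map $R^2$ onto $\{0,\ldots,2m\}$. Put $h=0$, $h=m$ and $h=\gamma(\sigma_1,\sigma_2)$ where $\nu=0$, $1$ and $2$, respectively. Apply Lemma \ref{le:write} with the connected set $\{\nu>0\}$, divide the result by $m$ and subtract one. The undefined cells are those with $\nu=0$ and $c\notin H$. For each of them, the squares \eqref{eq:menu} offer all multiples of $1/m$ in $[-1,1]$, and we choose the one closest to $\varphi$. The other cells form a proportion $O(d^{-3/5})$ of $\X$ and satisfy $|g|\le1+1/m$.
\end{proof}

\begin{theorem}
\label{th:bic}
Let the observations be independent and uniform on $\{0,1\}^d$. Fix $b\ge1$, and let $d,n\to\infty$ with $2^{-d}\log n\to a\in[0,\infty]$.
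\begin{enumerate}
\item[(i)] Suppose that $a+2\log b<1$, and that $b=1$ or $n/2^d\to\infty$. Then, with probability tending to one, no SG maximizing \eqref{eq:score} represents complete independence.
\item[(ii)] Suppose that $a+2\log b>1$ and $\log n/(d\log d)\to\infty$. Then, with probability tending to one, every SG maximizing \eqref{eq:score} represents complete independence.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\M_0$ be the model of complete independence. Among its representations, the empty graph has the best score. The gain $\Gamma(\M_0)$ is non-negative and at most the sum of the $d$ marginal Pearson statistics, so it is $O_P(d)$. Put $\mu=n/K$ and $Z_x=(n_x-\mu)/\sqrt\mu$. The Pearson statistic $\|Z\|^2$ has mean $K-1$ and variance $2(K-1)(1-1/n)$, so $\|Z\|^2=(1+o_P(1))K$.

For (i), pass to a subsequence along which $\mu$ has a limit in $[0,\infty]$. Suppose first that $\mu\to\infty$, so that eventually $\E Z_x^4\le3+1/\mu\le4$. Let $M=\min(d^{1/5},\mu^{1/4})$, and put $\varphi(x)=Z_x/M$ if $|Z_x|\le M$ and $\varphi(x)=0$ otherwise. Then $\E\|M\varphi-Z\|^2\le4K/M^2$. Multiplying the function from Lemma \ref{le:bounded} by $M$, we obtain a rigid $g$ with $\|g-Z\|^2=o_P(K)$ and $|g|\le2\mu^{1/4}$. Its SGM $\M$ contains the distribution proportional to $\exp(g/\sqrt\mu)$. Using $\log t\le t-1$ for the normalizing constant,
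\[
\begin{split}
\Gamma(\M)&\ge\sum_x\frac{n_xg(x)}{\sqrt\mu}-\mu\sum_x\big(e^{g(x)/\sqrt\mu}-1\big)\\
&=\sum_xZ_xg(x)-\big(\tfrac12+o(1)\big)\|g\|^2=\big(\tfrac12+o_P(1)\big)K.
\end{split}
\]
The penalty of $\M$ exceeds that of the empty graph by at most $\frac12\log n+K\log b=(a/2+\log b+o(1))K$. Hence $\M$ has the higher score with probability tending to one.

If $\mu$ has a finite limit $\mu_0$, then $b=1$ and $\log n=O(d)$. Let $K_+$ be the number of occupied cells. The entropy of $\hat P$ is at most $\log K_+$, so Theorem \ref{th:main} gives a model with at most $d+1$ parameters and gain at least $n(\log(K/K_+)-\kappa/d)$. If $\mu_0>0$, then $K_+/K\to1-e^{-\mu_0}$ in probability, and this bound is of order $K$. If $\mu_0=0$, we use $K_+\le n$ and $n\log(K/n)/d\to\infty$. In both cases the gain is of larger order than $d$, which proves (i).

For (ii), let $\Pi_G$ be the orthogonal projection onto the log-linear space of the graphical model of $G$. The table $P_G=\Pi_G\hat P=(1+\Pi_GZ/\sqrt\mu)/K$ sums to one. Moreover, $\max_x|(\Pi_GZ)_x|\le\|Z\|=o_P(\sqrt\mu)$, so with probability tending to one all the tables $P_G$ are positive. If $Q$ belongs to an SGM $\M$ with underlying graph $G$, then $\log(KQ)$ has the same mean under $\hat P$ and $P_G$. Therefore, uniformly in $G$ and $\M$,
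\begin{equation}
\label{eq:gain}
\Gamma(\M)\le n\sum_xP_G(x)\log(KP_G(x))=\big(\tfrac12+o_P(1)\big)\|\Pi_GZ\|^2.
\end{equation}

A chordal graph can be built by attaching the nodes one at a time, each to a possibly empty clique. The number of chordal graphs with $|\Theta_G|=k\ge d$ is thus at most $d!\,(k+1)^d\le(k+1)^{2d}$. Suppose for the moment that $Z$ is a standard Gaussian vector in the space of tables with sum zero. Then $\|\Pi_GZ\|^2$ has the $\chi^2_k$ distribution. For each $\epsilon>0$, the Chernoff bound gives an $s>0$ such that $\Pr(\chi^2_k>(1+\epsilon)k+t)\le e^{-st}$ for all $k$ and $t\ge0$. Take $t=3s^{-1}d\log(k+1)\le\epsilon k+O_\epsilon(d\log d)$. Since $\sum_{k\ge d}(k+1)^{-d}\to0$, with probability tending to one
\begin{equation}
\label{eq:convex}
\|\Pi_GZ\|^2\le(1+2\epsilon)|\Theta_G|+O_\epsilon(d\log d)\quad\text{for all chordal }G.
\end{equation}

The inequalities \eqref{eq:convex} define a convex set of vectors $Z$. \citet{Bentkus03} proved that, for a normalized sum of $n$ independent copies of a centered $j$-dimensional vector $\chi$ with identity covariance, the Gaussian approximation has error $O(j^{1/4}\E\|\chi\|^3/\sqrt n)$ uniformly over convex sets. Our $Z$ is such a sum, with $j=K-1$ and $\|\chi\|^2=K-1$. The error $O(K^{7/4}/\sqrt n)$ tends to zero, so \eqref{eq:convex} also holds for the actual counts with probability tending to one.

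By \eqref{eq:gain} and \eqref{eq:convex}, the score of any SG with $\M\ne\M_0$ exceeds that of the empty graph by at most
\[
\big(\tfrac12+2\epsilon-\log b\big)|\Theta_G|+O_{\epsilon,b}(d\log d)-\tfrac12\log n.
\]
If $\log b>1/2$, this is eventually negative for small $\epsilon$, because $d\log d=o(\log n)$. If $\log b\le1/2$, the same conclusion follows from $|\Theta_G|<K$ and $a>1-2\log b$.
\end{proof}

For $b=1$ the threshold is $\log n\sim2^d$. In the range $d\log d\ll\log n\ll2^d$, the true model is selected if $b>\sqrt e\approx1.649$ and rejected if $b<\sqrt e$. The value $b=2$, which \citet{Nyman14} chose from an approximate count of dependence structures, lies on the correct side of this threshold, while $b=3/2$ does not.

\section{Discussion}
Without decomposability, independence statements alone define a class of $(d+1)$-parameter models that approximates every binary table, and we have determined the order of the worst-case error. The result does not compress the table. The information is carried by the strata, which may take exponentially many bits to describe and which a count of free parameters ignores. In high dimensions, a good fit with few parameters is therefore not in itself evidence of context-specific structure. A prior on the underlying graph can exclude a spurious large clique, as Theorem \ref{th:bic} shows. Once the complete graph has been admitted, Corollary \ref{co:memorize} shows that such a prior gives no protection. This supports priors that also penalize the strata, such as that of \citet{Pensar17}.

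The constant $\kappa$ obtained from our proof is very large, and we draw no conclusion about the datasets with six and eight variables analyzed by \citet{Nyman16}. The statements on model selection concern global optima, which a stochastic search need not find. It remains open whether the logarithmic factor in Theorem \ref{th:half} is necessary, and whether Theorem \ref{th:main} extends to variables with more than two values, for which one context imposes several restrictions at once.

\begin{appendix}

\section*{Appendix A}
Proof of the upper bound in Theorem \ref{th:half}.

\medskip\noindent
By Lemma \ref{le:smooth} we may assume that $P=e^f$ is smooth. We construct a model of dimension at most $(\frac12+10\epsilon)K$; replacing $\epsilon$ by $\epsilon/10$ then gives the claim. In this appendix, let
\[
\delta=(\ell/d)^{2/3},\qquad F=\lfloor f/\delta\rfloor,\qquad J=\lceil2\ell/\delta\rceil+2,\qquad p=4\epsilon^{-5}d^{-2}.
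\]
Then $Jp\to0$. Independently for each cell, let $\xi(x)$ take each of the values $1,\ldots,J$ with probability $p$, and the value $0$ otherwise. Put $g=\delta(F-\xi)$. We have $0\le f-g\le\delta$ where $\xi=0$, and $0\le f-g\le(J+1)\delta$ everywhere. Hence
\begin{equation}
\label{eq:cost}
\E\,\Psi(P,e^g)\le\delta^2+Jp(J+1)\delta=O_\epsilon\big(\delta^2+\ell^2/(\delta d^2)\big)=O_\epsilon(\delta^2).
\end{equation}
Mark each cell with probability $\epsilon$, independently of everything else. Call an unmarked cell \textit{tied} if $g$ is flat on a square consisting of this cell and three marked cells. If $L$ is the set of flat squares of $g$, a function in $V(L)$ is determined by its values at the cells that are not tied.

Call a square $(x,y,z,w)$ favorable for $x$ if $F(x)+F(w)-F(y)-F(z)$ is non-negative. This integer is at most $J$. Call $x$ \textit{good} if at least a proportion $\epsilon$ of its $\binom d2$ squares are favorable for it. Each square is favorable for at least two of its four cells, so at least $(\frac12-\epsilon)K$ cells are good.

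Fix a good cell $x$, and count its favorable squares in which $y$ and $z$ are both marked and have $\xi=0$. The count has mean at least $(1-o(1))\epsilon^3d^2/2$. Its variance is $O(d^3)$, since two terms are independent unless the squares share a neighbor of $x$. The count is therefore at least $\epsilon^3d^2/4$ with probability $1-o(1)$.

The opposite cells $w$ of these squares are distinct. Each of them, independently and with probability at least $\epsilon p$, is marked and has $\xi(w)=F(x)+F(w)-F(y)-F(z)$. If this happens, and $x$ is unmarked with $\xi(x)=0$, then $x$ is tied. The probability that $x$ is not tied is thus at most $\epsilon+Jp+e^{-1/\epsilon}+o(1)\le3\epsilon$. By Markov's inequality, there is an outcome in which at most $9\epsilon K$ good cells are not tied and $\Psi(P,e^g)$ is at most three times the bound \eqref{eq:cost}. For this outcome, $\dim V(L)\le(\frac12+10\epsilon)K$. \qed

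\section*{Appendix B}
Proof of the lower bound in Theorem \ref{th:half}.

\medskip\noindent
Let $f(x)=(-1)^{x_1+\cdots+x_d}+\theta(x)$, where the $\theta(x)$ are independent and uniform on $[0,1/2]$, and let $P$ be proportional to $e^f$. Then $P\ge e^{-5/2}/K$. Fix $0<\eta<1/2$, and suppose that some $Q\in\M(L)$, with $\dim\M(L)\le(1-\epsilon)K$, satisfies $D(P\|Q)\le\eta/150$. We bound the probability of this event.

Put $\tau=\log(Q/P)$, so that $f+\tau\in V(L)$. Since $D(P\|Q)=\sum_xP(x)(e^{\tau(x)}-1-\tau(x))$ and $e^t-1-t\ge\min(t^2,1)/3$, the set $A=\{x:|\tau(x)|>1/2\}$ satisfies
\[
|A|\le\eta K,\qquad\sum_{x\notin A}\tau(x)^2\le\eta K.
\]
On every square, $|f(x)+f(w)-f(y)-f(z)|\ge3$, so every square in $L$ meets $A$. For large $d$, the set $L$ has a subset $L'$ of $j=\lceil\epsilon K/2\rceil$ squares with linearly independent restrictions. Let $V'$ be the restriction of $V(L')$ to $\X\setminus A$. Then $\dim V'\le K-j$, and the restriction of $f$ lies within distance $\sqrt{\eta K}$ of $V'$.

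Fix a pair $(A,L')$, and put $K'=K-|A|\ge K/2$. The projection of the restricted $f$ onto $V'$ has norm at most $\frac32\sqrt K$. The ball of that radius in $V'$ can be covered by $(4/\sqrt\eta)^{K-j}$ balls of radius $\sqrt{\eta K}$, and the restricted $f$ must lie in one of the concentric balls of twice that radius in $\mathbb R^{K'}$. Each of these has volume at most $(16\pi e\eta)^{K'/2}$, and the restricted $f$ has density at most $2^{K'}$. The probability for the fixed pair is therefore at most
\[
e^{O(K)}\eta^{(j-|A|)/2}\le e^{O(K)}\eta^{j/2},
\]
where we used $\eta^{-\eta}\le e$.

There are at most $2^K$ choices of $A$. At most $\eta Kd^2$ squares meet $A$, so there are at most $(e\eta Kd^2/j)^j\le e^K(\eta d^2)^j$ choices of $L'$. The total probability is at most
\[
e^{O(K)}\big(\eta^{3/2}d^2\big)^j.
\]
As $j\ge\epsilon K/2$, this is less than one when $\eta$ is a sufficiently small multiple of $d^{-4/3}$, depending only on $\epsilon$. For some outcome of $\theta$, the distribution $P$ then has divergence at least $\eta/150$ from every SGM of dimension at most $(1-\epsilon)K$. \qed

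\end{appendix}

\end{document}
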